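# Minimax Rates for DEA Estimators of Directional Distances When the Direction Is Chosen from the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directional distance functions measure the inefficiency of a production unit along a direction supplied by the analyst. For a fixed direction and a smooth, convex technology with $r$ inputs and outputs, the DEA estimator has error of order $n^{-2/(r+1)}$. This paper asks how accurately the distance can be estimated when the analyst chooses the direction after seeing the data, and is judged by the error along the direction chosen. We consider an interior unit, directions in a narrow cone around a strictly positive vector, and densities bounded away from zero and infinity near the frontier. For a fixed cone and convex technologies, smooth or not, the minimax rate is $n^{-2/(r+1)}(\log n)^{-(r-1)/(r+1)}$, which is faster than the fixed-direction rate. It is attained by the ordinary DEA estimator, aimed at an observed unit whose rank in a preliminary scoring is drawn from the harmonic distribution. We also find the rate without convexity, and for cones that shrink with $n$ at any speed. The fixed-cone rates give the smallest inefficiency that can be guaranteed for a unit selected from the sample. When the density is continuous near the frontier and the cone does not shrink too fast, we obtain confidence intervals with length of the optimal order, without a bootstrap.

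**Keywords:** Efficiency, directional distances, choice of direction, minimax rates, best-practice units, data envelopment analysis.

***JEL* Classification:** Primary C14; secondary C13

## 1 Introduction

Data envelopment analysis (DEA), due to Farrell (1957) and Charnes et al. (1978), and the free disposal hull (FDH) method of Deprins et al. (1984) estimate a production set by the smallest set of a given type containing the observed units. Combined with the directional distance function of Chambers et al. (1998), they measure how far a unit can move along a prescribed vector while remaining feasible. With $n$ observations on $r$ inputs and outputs, Simar and Vanhems (2010) show that the FDH estimator of this distance has error of order $n^{-1/r}$. Simar et al. (2011), building on Kneip et al. (1998, 2008), obtain the order $n^{-2/(r+1)}$ for DEA when the technology is smooth and convex. Both results concern a direction fixed in advance.

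In applications the direction is rarely dictated by the problem. It has been chosen to minimize distance to the frontier (Briec, 1999), to maximize profit (Zofío et al., 2013), to reflect the position of comparable units (Daraio and Simar, 2016), and to improve the fit of a model with noise (Layer et al., 2020). Simar et al. (2011, Section 2) discuss the first proposal and object that its outcome depends on the units of measurement. Their discussion suggests another question, which to our knowledge has not been posed. Suppose that the analyst is indifferent among all directions in a narrow cone. Can the direction be chosen so that the distance along it is estimated more accurately than the fixed-direction theory allows?

There are reasons to expect either answer. Some observed units lie within $O(1/n)$ of the true frontier, and a direction pointing at one of them would give an almost exact estimate. But these units are not labeled, and searching over many directions usually *costs* a logarithmic factor. The uniform error of the convex hull of a sample from a smooth convex set, for example, is governed by $(\log n/n)^{2/(r+1)}$ (Dümbgen and Walther, 1996; Brunel, 2019).

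We show that the freedom to choose *gains* a logarithmic factor, and no more. Take an interior unit, a fixed narrow cone of strictly positive directions, and a density bounded away from zero and infinity near the frontier. The minimax rate over convex technologies is then

$$
n^{-2/(r+1)}(\log n)^{-(r-1)/(r+1)}. \tag{1.1}
$$

The upper bound needs no smoothness, and the lower bound holds even for frontiers with bounded second derivatives. Without convexity the rate is $n^{-1/r}(\log n)^{-(r-1)/r}$. We also determine the full transition from these rates to the fixed-direction rates as the cone shrinks.

Existing minimax theory for monotone and convex boundaries, such as Korostelev et al. (1995a, 1995b), does not let the statistician choose where the error is measured. The closest result on selecting observations is that of Aamari et al. (2023). They identify sample points, spread over the whole of a smooth boundary, that lie within order $(\log n/n)^{2/(r+1)}$ of it. We ask for one point only, improve this accuracy by a factor $\log n$, and show that the improvement is optimal.

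Our argument has several precedents. Drucker (2013) and Qiao and Valiant (2019) gain a factor $\log n$ in sequence prediction by letting the forecaster choose when, and over what random horizon, to predict. Lemma 4.1 below uses a relation between inverse hazard rates and spacings that is familiar from auction theory (Myerson, 1981). Reiß and Selk (2017) use counts of points near an estimated boundary to measure the unobserved region beyond it.

Section 2 formulates the problem, and Section 3 gives the model and the selection rule. The minimax rates are established in Section 4 and confidence intervals are constructed in Section 5. Section 6 concludes, and three technical lemmas are proved in Appendix A.

## 2 Fixed and Chosen Directions

Let $x\in\mathbb R^p$ denote inputs and $y\in\mathbb R^q$ outputs, of either sign. Put $r=p+q\ge2$ and $m=r-1$. We write $w=(-x,y)$, so that larger coordinates are better. The production set $\Psi\subset\mathbb R^r$ is closed and freely disposable, meaning that $\Psi-\mathbb R^r_+\subset\Psi$. The directional distance function

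$$
\delta(w\mid d)=\sup\{t\mid w+td\in\Psi\} \tag{2.1}
$$

has the translation property $\delta(w+td\mid d)=\delta(w\mid d)-t$.

Fix a unit of interest $w_0\in\Psi$ and a reference direction $d_0$ with $\|d_0\|=1$, strictly positive entries, and $\delta(w_0\mid d_0)<\infty$. Let $L=1/\min_j d_{0j}$. We use the coordinates of Simar et al. (2011, Section 4). Let the columns of the $r\times m$ matrix $V$ be an orthonormal basis of the orthogonal complement of $d_0$, and identify $w=w_0+Vz+ud_0$ with $(z,u)$. With $\phi(z)=\delta(w_0+Vz\mid d_0)$,

$$
\Psi=\{(z,u)\mid u\le\phi(z)\},\qquad \delta(w\mid d_0)=\phi(z)-u. \tag{2.2}
$$

We call $\phi(z)-u$ the *inefficiency* of $w$.

Since $Ve\le L\|e\|d_0$ componentwise for every $e\in\mathbb R^m$, free disposability makes $\phi$ finite and $L$-Lipschitz on $\mathbb R^m$. It is concave if $\Psi$ is convex. Conversely, any $(1/L)$-Lipschitz function defines a freely disposable set through (2.2), because $Ve+td_0\in\mathbb R_+^r$ implies $t\ge\|e\|/L$.

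The admissible directions are

$$
d(v)=d_0+Vv,\qquad \|v\|\le\eta, \tag{2.3}
$$

where $\eta\le 1/(2L)$ is called the *tolerance*. Write $D(v)=\delta(w_0\mid d(v))$. This is the zero of $t\mapsto t-\phi(tv)$, a function whose difference quotients lie between $1-L\|v\|$ and $1+L\|v\|$. Hence, for all real $t$,

$$
\tfrac23|\phi(tv)-t|\le|D(v)-t|\le\frac{|\phi(tv)-t|}{1-L\|v\|}\le2|\phi(tv)-t|. \tag{2.4}
$$

In particular, $0\le D(v)\le2\phi(0)$.

A procedure is a pair $(\widetilde v,\widetilde D)$ of possibly randomized statistics with $\|\widetilde v\|\le\eta$. The minimax risk over a class $\mathcal P$ of data generating processes is

$$
\mathcal R_n(\eta,\mathcal P)=\inf_{(\widetilde v,\widetilde D)}\ \sup_{\mathcal P}\ E\,|\widetilde D-D(\widetilde v)|. \tag{2.5}
$$

The target is the true distance along the chosen direction. For $\eta=0$, this is the usual problem with a fixed direction.

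## 3 Non-parametric Estimation with a Chosen Direction

### 3.1 The Model

Fix constants $\Delta>1$, $0<\rho\le1/4$, $\Gamma>0$ and $0<f_0<f_1$. Consider the layer

$$
\Lambda=\{(z,u)\mid\|z\|\le\rho,\ 0\le\phi(z)-u\le\rho\}.
$$

Its volume $|\Lambda|$ does not depend on $\Psi$. We suppose that $f_0|\Lambda|<1$, which leaves room for the densities below to exist.

**Assumption 3.1.** *$\Psi$ is closed and freely disposable, and $1\le\delta(w_0\mid d_0)\le\Delta$.*

**Assumption 3.2.** *The observations $W_i=(Z_i,U_i)$, $i=1,\dots,n$, are iid with a density $f$ that vanishes outside $\Psi$ and satisfies $f_0\le f\le f_1$ on $\Lambda$.*

**Assumption 3.3.** *$\Psi$ is convex.*

**Assumption 3.4.** *On $\{\|z\|\le\rho\}$, $\phi$ is twice continuously differentiable and $\|\nabla^2\phi\|\le\Gamma$.*

The lower bound 1 in Assumption 3.1 fixes the unit of length. We study three classes, and attach a pair of exponents $(\beta,\gamma)$ to each:

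- $\mathcal P_1$ is defined by Assumptions 3.1–3.2 and has $(\beta,\gamma)=(1,1)$.
- $\mathcal P_2$ is defined by Assumptions 3.1–3.3 and has $(\beta,\gamma)=(2,1)$.
- $\mathcal P_3$ is defined by Assumptions 3.1–3.4 and has $(\beta,\gamma)=(2,2)$.

The last class corresponds to the setting of Simar et al. (2011). Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $r$, $d_0$ and the five constants above.

Let $\eta_0=\rho/(8L\Delta\sqrt m)$, and define

$$
\bar\eta=\max\{\eta,(3/n)^{1/(m+\gamma)}\},\qquad \nu=n\bar\eta^{\,m+\gamma}\ge3, \tag{3.1}
$$

$$
\varrho_n(\eta)=\bar\eta^{\,\gamma}\,\nu^{-\beta/(m+\beta)}(\log\nu)^{-m/(m+\beta)}. \tag{3.2}
$$

We shall also need

$$
M=\big\lceil(\nu/\log\nu)^{1/(m+\beta)}\big\rceil,\quad K=M^m,\quad h=\frac{\bar\eta}{M\sqrt m},\quad A=\bar\eta^{\,\gamma}M^{-\beta}. \tag{3.3}
$$

Since $2\le M\le2(\nu/\log\nu)^{1/(m+\beta)}$, these satisfy

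$$
c\log\nu\le nAh^m\le\log\nu,\qquad c\varrho_n\le\frac{A}{\log\nu}\le\varrho_n,\qquad c\log\nu\le\log K\le C\log\nu. \tag{3.4}
$$

### 3.2 The Estimators and the Selection Rule

For $\mathcal P_1$, let $\widehat\Psi$ be the free disposal hull of the observations and $w_0$. For $\mathcal P_2$ and $\mathcal P_3$, let it be the convex hull of that set, which is the DEA estimator under variable returns to scale. Including $w_0$ merely replaces negative estimates of $D(v)$ by zero.

Define $\widehat\phi$ and $\widehat D(v)$ by putting $\widehat\Psi$ in place of $\Psi$. Then $\widehat\phi$ is $L$-Lipschitz, $\widehat\phi\le\phi$, and $0\le\widehat D\le D\le 2\Delta$. In the DEA case $\widehat\phi$ is also concave.

If $\eta<\bar\eta$, we take $\widehat v=0$. Otherwise the direction is selected as follows.

[1] Split off three disjoint parts of the sample, each of size $n'=\lfloor n/3\rfloor$. The third is reserved for Section 5. Let $\widetilde\phi$ be the FDH or DEA frontier computed from the first part.

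[2] For $\mathcal P_1$ and $\mathcal P_3$, set $\psi=\widetilde\phi$. For $\mathcal P_2$, set $\psi=\widetilde\phi+\omega$, where $e_1,\dots,e_m$ are the coordinate vectors, $\tau=2mh$, and

$$
\omega(z)=\sum_{j=1}^m\big\{2\widetilde\phi(z)-\widetilde\phi(z+\tau e_j)-\widetilde\phi(z-\tau e_j)\big\}. \tag{3.5}
$$

[3] Let $Q=[-Mh/2,Mh/2]^m$, on which $\|z\|\le\eta/2$. Define the score $S(w)=\psi(z)-u$ if $z\in Q$, and $S(w)=\infty$ otherwise. Let $S_{(1)}\le S_{(2)}\le\cdots$ be the ordered scores in the second part.

[4] Independently of the data, draw $k\in\{1,\dots,K\}$ with probability $1/(kH_K)$, where $H_K=\sum_{j\le K}1/j$. Let $W^*=(Z^*,U^*)$ be the unit with score $S_{(k)}$.

[5] Put $\widehat v=Z^*/U^*$ if this unit exists, has a finite score, and satisfies $U^*>0$ and $\|Z^*\|\le\eta U^*$. Otherwise put $\widehat v=0$.

The reported estimate is $\widehat D(\widehat v)$, computed from the full sample. The score is an estimated inefficiency relative to the first part of the sample. The term $\omega$ penalizes places where a kink might be hidden. The rule does not use the values of $f_0$, $f_1$ or $\Gamma$.

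## 4 Minimax Theory

**Theorem 4.1.** *Let $\mathcal P$ be one of $\mathcal P_1,\mathcal P_2,\mathcal P_3$. There is a constant $n_0$ such that, for all $n\ge n_0$ and all $0\le\eta\le\eta_0$,*

$$
c\,\varrho_n(\eta)\le\mathcal R_n(\eta,\mathcal P)\le\sup_{\mathcal P}E\big[D(\widehat v)-\widehat D(\widehat v)\big]\le C\varrho_n(\eta). \tag{4.1}
$$

Table 1 gives the two extreme cases.

**Table 1: Order of the Minimax Risk**

| Technology | Fixed direction, $\eta=0$ | Fixed tolerance, $0<\eta\le\eta_0$ |
|---|---|---|
| Freely disposable ($\mathcal P_1$) | $n^{-1/r}$ | $n^{-1/r}(\log n)^{-(r-1)/r}$ |
| Convex ($\mathcal P_2$) | $n^{-1/r}$ | $n^{-2/(r+1)}(\log n)^{-(r-1)/(r+1)}$ |
| Smooth and convex ($\mathcal P_3$) | $n^{-2/(r+1)}$ | $n^{-2/(r+1)}(\log n)^{-(r-1)/(r+1)}$ |

In the smooth class, the rate for general $\eta$ is

$$
n^{-2/(r+1)}\big[\log\max\{3,n\eta^{r+1}\}\big]^{-(r-1)/(r+1)}.
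$$

The fixed-direction rate can therefore be beaten if and only if $n\eta^{r+1}\to\infty$. The full gain is available with a vanishing tolerance $\eta=n^{-a}$, for any $0<a<1/(r+1)$.

The logarithm matters more as the dimension grows, since its exponent tends to $-1$ while that of $n$ tends to zero. Simar et al. (2011) analyze data on schools with $n=70$ and $r=8$. For these values the two factors in (1.1) are about $0.39$ and $0.32$, although this comparison ignores constants.

Minimizing the distance to the estimated frontier brings no such gain. Let $v_1$ minimize $\|d(v)\|\widehat D(v)$ and let $v_2$ minimize $\|d(v)\|D(v)$ over $\|v\|\le\eta$. The two minimizing properties give

$$
\|d(v_1)\|\{D(v_1)-\widehat D(v_1)\}\ge\|d(v_2)\|\{D(v_2)-\widehat D(v_2)\}.
$$

Thus the error in the optimized direction is at least the error in the non-random direction $d(v_2)$.

The upper bound in (4.1) rests on the translation property. A unit with score $s$ and inefficiency above $t$ can be moved by $td_0$ to a feasible point with score $s-t$. Unobserved inefficiency at one level of the score is therefore reflected in observable mass at better levels. The next lemma makes this precise, with constants that depend neither on the dimension nor on the shape of the frontier.

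**Lemma 4.1.** *Let $Q$ be a Borel set and $\psi$ a non-random measurable function, and define $S$ as in step [3]. Suppose that $s_0\le s_1$, that $S\ge s_0$ on $\Psi$, and that $f_0\le f\le f_1$ on $\Psi\cap\{S\le s_1\}$. In an iid sample of size $n'$ from a density $f$ vanishing outside $\Psi$, let $\delta_{[k]}$ be the inefficiency of the unit with score $S_{(k)}$. Then*

$$
\sum_{k=1}^{n'}\frac1k\,E\big[\delta_{[k]}\mathbf 1\{S_{(k)}\le s_1\}\big]\le\frac{f_1}{f_0}(s_1-s_0). \tag{4.2}
$$

*Proof.* Put $g=\psi-\phi$ and $F(s)=\Pr(S(W_1)\le s)$. Finite scores have no atoms, so they are not tied. A point with horizontal coordinate $z\in Q$ and score $s$ has inefficiency $s-g(z)$. For $s\le s_1$,

$$
F(s)\ge f_0\int_Q(s-g(z))_+\,dz. \tag{4.3}
$$

Conditioning on the position of the unit of rank $k$, and then using (4.3), gives

$$
\begin{aligned}
E\big[\delta_{[k]}\mathbf 1\{S_{(k)}\le s_1\}\big]
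&=k\binom{n'}k\int_{s_0}^{s_1}F(s)^{k-1}(1-F(s))^{n'-k}\int_Q(s-g(z))_+f(z,\psi(z)-s)\,dz\,ds\\
&\le\frac{f_1}{f_0}\,k\int_{s_0}^{s_1}\binom{n'}kF(s)^k(1-F(s))^{n'-k}\,ds.
\end{aligned}
$$

Divide by $k$ and sum. The binomial probabilities add to at most one. ∎

*Proof of the upper bound in Theorem 4.1.* Let $G=\sup_{\|v\|\le\eta}\{D(v)-\widehat D(v)\}$. Lemma A.2 gives $EG^2\le C\bar\eta^{2\gamma}$. This proves the bound when $\nu$ is less than the constant $\nu_0>3$ of Lemma A.3.

Suppose that $\nu\ge\nu_0$, so that $\bar\eta=\eta$. Lemma A.3 provides a number $b\le\min\{CA,\rho/2\}$ and an event $\mathcal E$, determined by the first part of the sample, on which

$$
S\ge-b\ \text{ on }\Psi,\qquad \Psi\cap\{S\le b\}\subset\Lambda. \tag{4.4}
$$

It also shows that $\mathcal G=\mathcal E\cap\{S_{(K)}\le b\}$ has probability at least $1-2\nu^{-4}$.

Let $\delta^*$ be the inefficiency of $W^*$. On $\mathcal G$ we have $\delta^*\le\rho$ and $\|Z^*\|\le\eta/2$. Hence $U^*\ge1-L\eta/2-\rho\ge1/2$, and step [5] returns $\widehat v=Z^*/U^*$. The ray from $w_0$ then passes through $W^*\in\widehat\Psi$, so (2.4) gives

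$$
U^*\le\widehat D(\widehat v)\le D(\widehat v)\le U^*+2\delta^*. \tag{4.5}
$$

Apply Lemma 4.1 conditionally on the first part of the sample, with $s_0=-b$ and $s_1=b$. By the choice of weights in step [4], and by (3.4),

$$
E[\delta^*\mathbf 1_{\mathcal G}]\le\frac{f_1}{f_0}\,\frac{2b}{H_K}\le\frac{CA}{\log\nu}\le C\varrho_n. \tag{4.6}
$$

Finally, the Cauchy–Schwarz inequality gives $E[G\mathbf 1_{\mathcal G^c}]\le C\eta^\gamma\nu^{-2}\le C\varrho_n$. ∎

For the lower bound, a standard cube of hypotheses is not enough. If the frontier has finitely many possible heights at each place, one observation above the second highest reveals the height there, and the analyst can aim at that place. We need a prior under which the frontier remains uncertain everywhere at once. Overlapping bumps with exponentially distributed heights achieve this.

**Proposition 4.1.** *Let $\mathcal P$ be one of the three classes, and let $0<\eta\le1$ satisfy $n\eta^{m+\gamma}\ge3$. There is a prior on $\mathcal P$, concentrated on uniform densities supported in $\{\|z\|\le\rho\}$, with the following property. For every possibly randomized statistic $(\widetilde z,\widetilde u)$ with $\|\widetilde z\|\le2\Delta\eta$, and every $t>0$,*

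$$
\Pr\big(|\phi(\widetilde z)-\widetilde u|\le t\varrho_n(\eta)\big)\le Ct+1/M, \tag{4.7}
$$

*where the probability includes the draw from the prior.*

*Proof.* We first construct the frontiers. Let $z_1,\dots,z_N$ be the points of $h\mathbb Z^m$ with norm at most $3\Delta\eta$, so that $M\le N\le CM^m$. Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that equals one on $[-\frac12,\frac12]^m$ and vanishes outside $[-1,1]^m$. Put $\chi_j(z)=\chi((z-z_j)/h)$. These functions vanish outside $\{\|z\|\le4\Delta\eta\}$, and no point lies in more than $3^m$ of their supports. If $\|z\|\le2\Delta\eta$, a nearest lattice point has an index $j(z)$ with $\chi_{j(z)}(z)=1$.

Let $\sigma=\eta^{2-\gamma}$, which is at least $\eta$, and let $c_0=\frac12\min\{1/L,\Gamma\}$. For $\theta\in[0,c_1A]^N$, define

$$
\phi_0(z)=1+c_0\big(\sigma-\sqrt{\sigma^2+\|z\|^2}\big),\qquad \phi_\theta=\phi_0+\sum_j\theta_j\chi_j.
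$$

The function $\phi_0$ is concave and $c_0$-Lipschitz, and $\|\nabla^2\phi_0\|\le c_0/\sigma$. On $\{\|z\|\le4\Delta\eta\}$, the eigenvalues of its Hessian are at most $-c_0(1+16\Delta^2)^{-3/2}/\sigma$.

The perturbation and its gradient are bounded by $Cc_1$. When $\beta=2$, its Hessian has norm at most $Cc_1A/h^2\le Cc_1/\sigma$. For a small enough constant $c_1$, it follows that $\phi_\theta$ is $(1/L)$-Lipschitz and $1\le\phi_\theta(0)\le\Delta$. It also follows that $\phi_\theta$ is concave when $\beta=2$, and that $\|\nabla^2\phi_\theta\|\le\Gamma$ when $\gamma=2$.

Let the observations be uniform on

$$
\Omega_\theta=\{(z,u)\mid\|z\|\le\rho,\ \phi_0(z)-\rho_1\le u\le\phi_\theta(z)\}.
$$

Here $\rho_1\ge\rho$ is chosen so that $f_0<1/|\Omega_0|<f_1$, which is possible because $f_0|\Lambda|<1$. We have

$$
|\Omega_\theta|=|\Omega_0|+\sum_j\theta_jI_j\le|\Omega_0|+Cc_1,\qquad 0\le I_j\le(2h)^m,
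$$

where $I_j$ is the integral of $\chi_j$ over $\{\|z\|\le\rho\}$. After reducing $c_1$ if necessary, Assumption 3.2 holds, and all these models belong to $\mathcal P$.

Now let the $\theta_j$ be independent, with density proportional to $e^{-\lambda s}$ on $[0,c_1A]$, where $\lambda=4\log N/(c_1A)$. Then

$$
\Pr\big(\max_j\theta_j>c_1A/2\big)\le Ne^{-\lambda c_1A/2}=1/N. \tag{4.8}
$$

Fix $j$, and condition on the data, any auxiliary randomization, and all $\theta_i$ with $i\ne j$. Let $\underline\theta_j\in[0,\theta_j]$ be the smallest value of $\theta_j$ for which $\Omega_\theta$ contains the data. The conditional density $\pi$ of $\theta_j$ is proportional to $e^{-\lambda\theta_j}|\Omega_\theta|^{-n}$ on $[\underline\theta_j,c_1A]$. Therefore

$$
0\le-(\log\pi)'\le\lambda^*:=\lambda+nf_1(2h)^m\le\frac{C\log\nu}{A}\le\frac C{\varrho_n},
$$

by (3.4). If $\underline\theta_j\le c_1A/2$, integrating the bound $\pi(s)\ge\pi(\underline\theta_j)e^{-\lambda^*(s-\underline\theta_j)}$ gives

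$$
\sup\pi=\pi(\underline\theta_j)\le\frac{\lambda^*}{1-e^{-\lambda^*c_1A/2}}\le2\lambda^*.
$$

The event $\{j(\widetilde z)=j,\ \underline\theta_j\le c_1A/2\}$ is determined by the conditioning variables. On this event, $\phi_\theta(\widetilde z)-\widetilde u$ equals $\theta_j$ plus a function of those variables. Its absolute value is therefore at most $t\varrho_n$ with conditional probability at most $4\lambda^*t\varrho_n\le Ct$. These events are disjoint as $j$ varies, and by (4.8) their union has probability at least $1-1/N$. This proves (4.7). ∎

*Proof of the lower bound in Theorem 4.1.* Take $n_0$ large enough that $\bar\eta\le\eta_0$. A procedure with tolerance $\eta$ also has tolerance $\bar\eta$. Truncating $\widetilde D$ to $[0,2\Delta]$ cannot increase its error.

Apply Proposition 4.1, with tolerance $\bar\eta$, to $(\widetilde z,\widetilde u)=(\widetilde D\widetilde v,\widetilde D)$. Choose a constant $t$ with $Ct\le1/4$. Since $M\ge2$, (2.4) shows that $|\widetilde D-D(\widetilde v)|\ge\frac23t\varrho_n$ with probability at least $1/4$. The maximum risk is at least the average risk under the prior, and the bound follows. ∎

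The same arguments settle a related question in benchmarking, namely how efficient a unit nominated as "best practice" can be guaranteed to be. Write $\delta_i=\delta(W_i\mid d_0)$.

**Corollary 4.1.** *For each of the three classes, as $n\to\infty$,*

$$
\inf_{\widetilde\imath}\ \sup_{\mathcal P}\ E\min\{\delta_{\widetilde\imath},1\}\asymp n^{-\beta/(m+\beta)}(\log n)^{-m/(m+\beta)}, \tag{4.9}
$$

*where the infimum is over all possibly randomized rules that select one of the $n$ observed units.*

*Proof.* For the upper bound, select $W^*$ with $\eta=\eta_0$, or any unit if $W^*$ is undefined. Then use (4.6) and $\Pr(\mathcal G^c)\le2\nu^{-4}$. For the lower bound, apply Proposition 4.1 with $\eta=\rho$ to $(Z_{\widetilde\imath},U_{\widetilde\imath})$. Under that prior, every observation satisfies $\|Z_i\|\le\rho\le2\Delta\eta$. ∎

By contrast, Assumption 3.2 gives $\Pr(\min_i\delta_i>t)\le e^{-cnt}$ for $t\le\rho$. The sample contains a unit within $O_P(1/n)$ of the frontier, but no rule can reliably find it.

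## 5 Confidence Intervals

Bootstrap theory for a fixed direction does not cover a selected one. The translation argument, however, supplies its own calibration. Fix $\alpha\in(0,1)$, carry out steps [1]–[3], and replace the remaining steps by the following.

[4′] Let $J=\lfloor\log K/(2\log(1/\alpha))\rfloor$ and $k_j=\lceil\alpha^{-j}K^{1/2}\rceil$ for $j=0,\dots,J$, so that $k_J\le K$. Let $\widehat\jmath$ minimize $S_{(k_j)}-S_{(k_{j-1})}$ over $1\le j\le J$. Call the minimum $T$, and put $s=S_{(k_{\widehat\jmath})}$.

[5′] Let $W^\circ=(Z^\circ,U^\circ)$ be the first unit in the third part of the sample with score at most $s$. Put $v^\circ=Z^\circ/U^\circ$, and report

$$
\mathcal I=\Big[\widehat D(v^\circ),\ U^\circ+\frac{T}{1-L\|v^\circ\|}\Big]. \tag{5.1}
$$

We say that the construction fails if a step is undefined or if $\|v^\circ\|>\eta$. A failure is counted as non-coverage. Let $\delta^\circ$ be the inefficiency of $W^\circ$.

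**Theorem 5.1.** *Consider the members of $\mathcal P_1$, $\mathcal P_2$ or $\mathcal P_3$ whose densities, restricted to $\Lambda$, have a given modulus of continuity. Let $\eta=\eta_n\le\eta_0$ satisfy $n\eta^{m+\gamma}\to\infty$. Uniformly over these members:*

*(i) with probability tending to one, the construction succeeds and $\mathcal I$ has length at most $2T\le C\log(1/\alpha)\varrho_n(\eta)$;*

*(ii) $\Pr(\delta^\circ\le T)\to1-\alpha$;*

*(iii) $\Pr(D(v^\circ)\in\mathcal I)\ge1-\alpha-o(1)$.*

*Proof.* All limits below are uniform. We work on $\mathcal G$, whose probability tends to one. There the first $K$ scores lie in $[-b,b]$. Hence $T\le2b/J\le C\log(1/\alpha)\varrho_n$ for large $\nu$, and $T\to0$.

Let $F$ be the distribution function of the score, given the first part of the sample. By the probability integral transform, randomized at the atom $+\infty$, we have $F(S_{(k)})=\xi_{(k)}$ whenever $S_{(k)}$ is finite. Here the $\xi_{(k)}$ are order statistics of $n'$ independent uniform variables.

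The variable $(n'+1)\xi_{(k)}/k$ has mean one and variance at most $1/k$. Moreover, $\sum_j1/k_j\le K^{-1/2}/(1-\alpha)\to0$. Chebyshev's inequality and a union bound give

$$
\max_{0\le j\le J}\big|(n'+1)F(S_{(k_j)})/k_j-1\big|\to0
$$

in probability. Consequently, in probability,

$$
F(s-T)/F(s)\to\alpha,\qquad n'F(s)\to\infty. \tag{5.2}
$$

The second limit shows that $W^\circ$ exists with probability tending to one. The argument leading to (4.5) shows that $\|v^\circ\|\le\eta$ and $U^\circ\le\widehat D(v^\circ)$. This proves (i).

Given the first two parts of the sample and the existence of $W^\circ$, that unit has density $f/F(s)$ on $\{S\le s\}$. Translation by $Td_0$ shows that the conditional probability of $\{\delta^\circ>T\}$ equals

$$
\frac1{F(s)}\int_{\Psi\cap\{S\le s-T\}}f(w-Td_0)\,dw.
$$

By (4.4), both $w$ and $w-Td_0$ lie in $\Lambda$. Continuity and the bound $f\ge f_0$ imply that $f(w-Td_0)/f(w)\to1$ uniformly on the domain of integration. The last display is therefore $(1+o(1))F(s-T)/F(s)$. Part (ii) follows from (5.2) and bounded convergence.

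Finally, (2.4) gives $\widehat D(v^\circ)\le D(v^\circ)\le U^\circ+\delta^\circ/(1-L\|v^\circ\|)$, so (ii) implies (iii). ∎

The order of the length cannot be improved. Apply Proposition 4.1 and (2.4) to the midpoint of any competing interval, truncated to $[0,2\Delta]$. This shows that intervals of length $o(\varrho_n)$ have coverage tending to zero under a prior on uniform densities. Such densities satisfy every modulus of continuity on $\Lambda$.

## 6 Conclusions

The direction in a directional distance function can be chosen for statistical accuracy. Under Assumptions 3.1–3.3, a small fixed tolerance around a strictly positive direction lets the DEA estimator converge at the rate (1.1). No procedure does better, even when the second derivatives of the frontier are bounded. Theorem 4.1 gives the corresponding rate for every smaller tolerance and for non-convex technologies.

The gain applies to the distance along the selected direction, and does not improve the estimate along $d_0$ itself. We have not determined the sharp constants or studied the procedures numerically. Directions with zero entries, and the conical hull estimator used under constant returns to scale, are not covered.

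## A Appendix: Bounds for the Estimated Frontier

Cubes below are axis-parallel subsets of $\mathbb R^m$. A subsample *occupies* a cube at depth $\epsilon$ if it contains an observation with $Z_i$ in the cube and $\delta_i\le\epsilon$. Suppose that the cube has side $t$ and lies in $\{\|z\|\le\rho\}$, and that $\epsilon\le\rho$. By Assumption 3.2, a subsample of size $l$ fails to occupy it with probability at most

$$
\exp(-lf_0\epsilon t^m). \tag{A.1}
$$

**Lemma A.1.** *Let $\widetilde\phi$ be the FDH or DEA frontier of a subsample, as in Section 3.2. Let $B$ be a cube of side $t$. Suppose that $B$ and its $3^m-1$ neighbors lie in $\{\|z\|\le\rho\}$ and are occupied at depth $\epsilon$. Then, for $z\in B$:*

*(a) in all three classes, $\phi(z)-\widetilde\phi(z)\le\epsilon+2L\sqrt m\,t$;*

*(b) in $\mathcal P_2$, $\phi(z)-\widetilde\phi(z)\le2\epsilon+\omega(z)$, where $\omega$ is given by (3.5) with $\tau=2mt$;*

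*(c) in $\mathcal P_3$, $\phi(z)-\widetilde\phi(z)\le\epsilon+2m\Gamma t^2$.*

*Proof.* Let $Z_i=z+e$ occupy $B$, so that $\phi(z+e)\le\widetilde\phi(z+e)+\epsilon$. Part (a) follows because both functions are $L$-Lipschitz.

For (b), concavity of $\phi$ and the inequality $\widetilde\phi\le\phi$ give

$$
\phi(z)\le2\phi(z+e)-\phi(z+2e)\le2\epsilon+2\widetilde\phi(z+e)-\widetilde\phi(z+2e).
$$

Let $\ell$ be an affine majorant of $\widetilde\phi$ that touches it at $z$, and put $\kappa=\ell-\widetilde\phi$. This function is convex and non-negative. The right-hand side above equals

$$
2\epsilon+\widetilde\phi(z)-2\kappa(z+e)+\kappa(z+2e).
$$

Since $\|2e\|_1\le\tau$, the point $z+2e$ lies in the convex hull of the points $z\pm\tau e_j$. Therefore

$$
\kappa(z+2e)\le\sum_j\{\kappa(z+\tau e_j)+\kappa(z-\tau e_j)\}=\omega(z).
$$

For (c), take an occupying observation from each of the $2^m$ corner neighbors of $B$. Any linear function is at least as large at one of these $Z_i$ as anywhere on $B$; take the corner that matches the signs of its coefficients. Hence $z=\sum_i\lambda_iZ_i$ for some convex weights $\lambda_i$. As $\|Z_i-z\|^2\le4mt^2$, Taylor's formula at $z$ gives

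$$
\widetilde\phi(z)\ge\sum_i\lambda_i\{\phi(Z_i)-\epsilon\}\ge\phi(z)-\epsilon-2m\Gamma t^2.\qquad∎
$$

**Lemma A.2.** *If $\bar\eta\le\eta_0$, then $G=\sup_{\|v\|\le\eta}\{D(v)-\widehat D(v)\}$ satisfies $EG^2\le C\bar\eta^{2\gamma}$.*

*Proof.* We have $\widehat D(v)=\widehat\phi(\widehat D(v)v)$ and $0\le\widehat D(v)\le2\Delta$. So (2.4) gives

$$
G\le2\sup_{\|z\|\le2\Delta\eta}\{\phi(z)-\widehat\phi(z)\}.
$$

Let $4\Delta\bar\eta\le t\le2\rho/(3\sqrt m)$. Apply Lemma A.1 to the full sample and the cube of side $t$ centered at zero, with $\epsilon=t^\gamma$. Use part (a) if $\gamma=1$ and part (c) if $\gamma=2$. By (A.1) and $n\bar\eta^{m+\gamma}\ge3$,

$$
\Pr(G>Ct^\gamma)\le3^me^{-nf_0t^{m+\gamma}}\le3^me^{-3f_0(t/\bar\eta)^{m+\gamma}}.
$$

Integrating this bound and using $G\le2\Delta$ gives $EG^2\le C\bar\eta^{2\gamma}+Ce^{-cn}$. The last term can be absorbed in the first because $\bar\eta^\gamma\ge1/n$. ∎

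**Lemma A.3.** *There are constants $B_1$ and $\nu_0>3$ with the following property. Suppose that $\eta\le\eta_0$ and $\nu\ge\nu_0$, and put $b=B_1A$. Then $2b\le\rho$, and there is an event $\mathcal E$, determined by the first part of the sample, such that $\Pr(\mathcal E^c)\le\nu^{-4}$. On $\mathcal E$, (4.4) holds, and the conditional probability of $\{S_{(K)}>b\}$ given the first part is at most $\nu^{-4}$.*

*Proof.* By (3.4), we can choose a constant $B_0$ such that $\epsilon=B_0A$ satisfies $n'f_0\epsilon h^m\ge32\log\nu$. The constant $B_1\ge B_0$ is chosen below and depends only on $B_0$ and the model constants. Since $A\le M^{-\beta}$, we can afterwards choose $\nu_0$ so large that $2b\le\rho$.

Divide $Q$ into $K$ cubes of side $h$ and add their neighbors. This gives $(M+2)^m\le4^m\nu$ cubes, all contained in $\{\|z\|\le\eta\}$. Let $\mathcal E$ be the event that the first part of the sample occupies all of them at depth $\epsilon$. By (A.1), $\Pr(\mathcal E^c)\le4^m\nu^{-31}$, which is at most $\nu^{-4}$ if $\nu_0$ is large.

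Put $g=\psi-\phi$. On $\mathcal E$, parts (a), (b) and (c) of Lemma A.1 apply to $\mathcal P_1$, $\mathcal P_2$ and $\mathcal P_3$ respectively. In each case they give $g\ge-C_1A$ on $Q$, for a constant $C_1$.

We next show that the average of $g$ over $Q$ is at most $C_2A$, for a constant $C_2$. For $\mathcal P_1$ and $\mathcal P_3$ we have $g\le0$. For $\mathcal P_2$ we have $g\le\omega$. If $\zeta$ is an $L$-Lipschitz function on the line, then

$$
\begin{aligned}
\int_{-a}^a\{2\zeta(x)-\zeta(x+\tau)-\zeta(x-\tau)\}\,dx
&=\int_{a-\tau}^a\{\zeta(x)-\zeta(x+\tau)\}\,dx-\int_{-a-\tau}^{-a}\{\zeta(x)-\zeta(x+\tau)\}\,dx\\
&\le2L\tau^2.
\end{aligned}
$$

Apply this to $\widetilde\phi$ along each coordinate, with $a=Mh/2$. The average of $\omega$ over $Q$ is then at most $2mL\tau^2/(Mh)=8m^{5/2}LA$, as required.

Take $B_1=B_0+C_1+C_2$. At a point of $\Psi$ with $z\in Q$, the score is the inefficiency plus $g(z)$. On $\mathcal E$ the score is therefore at least $-b$. If it is at most $b$, the inefficiency is at most $2b\le\rho$. This proves (4.4).

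Finally, (4.3) gives

$$
F(b)\ge f_0\int_Q(b-g)\,dz\ge f_0Kh^m\epsilon.
$$

Given the first part of the sample, the number of scores not exceeding $b$ in the second part is thus binomial with mean $\mu\ge32K\log\nu$. By Chernoff's inequality, it is less than $K\le\mu/2$ with probability at most $e^{-\mu/8}\le\nu^{-4}$. ∎
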